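# Path Coupling without the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the expected length of a variable length path coupling implies, on its own, about the mixing time. Call two states of a finite ergodic Markov chain *neighbors* if one transition can lead from one to the other. We prove that if, at some time $t$, every two neighbors can be coupled with failure probability at most $1/(200\sqrt t)$, then the mixing time is at most $t\lceil\ln 4t\rceil$. Neither the diameter nor the number of states appears, and reversibility is not assumed.

Now suppose a variable length partial coupling contracts by a factor $\beta<1$, the $p$th moment of its length is at most $m$, and transitions move distance at most $J$. Put $K=\max\{2,Jm/(1-\beta)\}$. We show that the largest possible mixing time has order $K^{2/(2p-1)}\log K$ for $1/2<p\le1$, is $e^{\Theta(K)}$ for $p=1/2$, and is unbounded for $p<1/2$ once $K$ is large enough. In particular, the expected length gives the sharp bound $O(K^2\log K)$.

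## 1 Introduction

### Overview

Path coupling, introduced by Bubley and Dyer [5], turns information about nearby pairs of states into a bound on the mixing time. Following work of Dyer et al. [6], Hayes and Vigoda [9] allowed the coupling of a nearby pair to run for a random number $T$ of steps. If the expected distance at time $T$ shrinks by a factor $\beta<1$, and $T\le M$ always, they obtain mixing time $O(M\log(d_{\max})/(1-\beta))$, where $d_{\max}$ is the diameter.

For unbounded $T$ their bound is
$$O\!\left(\frac{W\,\mathbb E(T)\log d_{\max}}{(1-\beta)^2}\right),\tag{1}$$
where $W$ is the greatest distance the two copies can reach before time $T$. Bordewich, Dyer and Karpinski [3] improved (1) for Markovian couplings whose length has a geometric tail. Their bounds also involve the diameter.

We ask whether $W$ and $d_{\max}$ are needed at all. In the simplest case, the question is this. *If any two neighboring states can be made to coalesce in expected time $K$, is the mixing time bounded by a function of $K$ alone?*

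The answer is yes. The best such function has order $K^2\log K$, and the Ehrenfest urn attains it.

### The Square Root Criterion

Let $\delta(t)$ be the largest total variation distance at time $t$ between two copies of the chain started at neighboring states. Equivalently, $\delta(t)$ is the failure probability of the best $t$-step coupling for the worst pair of neighbors. How small must $\delta(t)$ be to certify mixing?

A union bound along paths asks that $\delta(t)$ be small compared with the reciprocal of the diameter. Known arguments also give a condition free of the diameter. After $t$ steps the two copies are within $2t+1$ edges of each other, so $\delta(t)\le 1/(4t+2)$ makes the $t$-step chain a contraction. Ollivier's Bonnet–Myers theorem [12] then bounds the diameter by $O(t)$, and the mixing time is $O(t\log t)$. This does not answer our question, since expected coalescence time $K$ gives only $\delta(t)\le K/t$.

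Our first theorem reaches the same conclusion from $\delta(t)\le 1/(200\sqrt t)$. Only the constant can be improved, because lazy random walk on a cycle of any length has $\delta(t)\le1/\sqrt t$ for every $t$.

The rate $t^{-1/2}$ is familiar as an *upper* bound for couplings that do not expand distances (see Bordewich and Dyer [2]). Münch and Salez [11] prove $\delta(t)\le\sqrt{10/((t+1)P_{\min})}$ for lazy non-negatively curved chains, where $P_{\min}$ is the least positive transition probability. They combine this with the conductance to bound the mixing time from an average starting state. Our criterion uses neither curvature nor conductance, and it covers the worst starting state.

Read in reverse, the criterion is a lower bound for every chain: $\delta(t)>1/(200\sqrt t)$ as long as $t\lceil\ln4t\rceil$ is below the mixing time. On a connected graph of infinite diameter this holds for all $t$. For lower bounds of this order on certain Cayley graphs, see Gournay [8].

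The proof begins with the known fact that small differences between neighbors imply concentration of measure [1, 12]. The new step is to feed the concentration back into the hypothesis. A concentrated function behaves like a function with a small range, so the hypothesis applies to it again and concentrates it further. We carry this out in a seminorm of bounded mean oscillation type, which avoids losing a logarithm in each round.

### Application to Variable Length Couplings

The criterion determines exactly what each moment $\mathbb E(T^p)$, $0<p\le1$, is worth (Theorems 6 and 7). There is a transition at $p=1/2$. Above it, Markov's inequality and a renewal argument verify the criterion. At $p=1/2$ a further idea is required, since different pairs of neighbors could be slow at different time scales. We show that a slowly mixing chain has a single pair whose slowness accumulates over many scales.

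Our bounds and (1) are incomparable. For the Ehrenfest urn with $n$ balls, the usual coupling has $\mathbb E(T)=O(\sqrt n)$ and $W=d_{\max}=n$. From these data (1) gives $O(n^{3/2}\log n)$, while Theorem 6 gives the true order $n\log n$. When $W$ is constant, as in the application to colorings in [9], the bound (1) is the better one.

## 2 Preliminaries

Except in Corollary 5, $P$ is the transition matrix of an ergodic chain on a finite set $\Omega$, with $|\Omega|\ge2$ and stationary distribution $\pi$. The mixing time $\tau_{\rm mix}$ is the least $t$ with $\max_x d_{TV}(P^t(x,\cdot),\pi)\le1/4$. A subscript $x$ on $\Pr$, $\mathbb E$ or $\mathrm{Var}$ means that the chain $(X_i)$ starts at $x$. We write $\mathcal F_i=\sigma(X_0,\dots,X_i)$.

**Definition 1.** Distinct states $x,y$ are *neighbors*, written $x\sim y$, if $P(x,y)>0$ or $P(y,x)>0$. Let
$$\delta_t(x,y):=d_{TV}(P^t(x,\cdot),P^t(y,\cdot)),\qquad \delta(t):=\max_{x\sim y}\delta_t(x,y).$$
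For $f:\Omega\to\mathbb R$, let $\operatorname{osc}f:=\max f-\min f$ and $\operatorname{Lip}f:=\max_{x\sim y}|f(x)-f(y)|$.

The quantity $\delta_t(x,y)$ is non-increasing in $t$ and obeys the triangle inequality. Also
$$|P^tf(x)-P^tf(y)|\le\delta_t(x,y)\operatorname{osc}f,\tag{2}$$
and $\delta_t(x,y)$ is the maximum of the left side over $f:\Omega\to[0,1]$.

For any $g$ and $n$, the sequence $P^{n-i}g(X_i)$, $0\le i\le n$, is a martingale. Its $i$th increment is
$$u(X_i)-Pu(X_{i-1}),\qquad\text{where }u=P^{n-i}g,\tag{3}$$
and this is at most $2\operatorname{Lip}u$ in absolute value.

**Lemma 2.** *For all $f,x,n,t$,*
$$\mathrm{Var}_x\big(P^tf(X_n)\big)\le n(\operatorname{osc}f)^2\max_y\sum_zP(y,z)\delta_t(y,z)^2\le n(\operatorname{osc}f)^2\delta(t)^2.$$

*Proof.* Take $g=P^tf$ in (3). Given $X_{i-1}=y$, the $i$th increment has variance at most $\sum_zP(y,z)(u(z)-u(y))^2$. Apply (2) and add the variances of the $n$ increments. $\square$

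Throughout, $\varepsilon:=1/200$. To *clip* a number at $R$ is to replace it by the nearest point of $[-R,R]$.

## 3 Moments of Variable-length Couplings

### 3.1 Definition of the Parameters

Let $(\Omega,S)$ be a connected graph with positive integer edge weights, and let $d$ be its shortest path metric. The following is the definition of Hayes and Vigoda [9, Definition 3], written in terms of test functions.

**Definition 3.** A *variable length partial coupling* assigns to each $\{x,y\}\in S$ two random sequences $(X_0,\dots,X_T)$ and $(Y_0,\dots,Y_T)$ of a common finite length $T$, with $X_0=x$ and $Y_0=y$. For all $t\ge0$ and all $f$, we require
$$P^tf(x)=\mathbb E\big(f(X_t)\mathbf 1_{T>t}+P^{t-T}f(X_T)\mathbf 1_{T\le t}\big),\tag{4}$$
and likewise for $y$ and the second sequence. For $0<p\le1$, its parameters are
$$\beta:=\max_{\{x,y\}\in S}\frac{\mathbb E\,d(X_T,Y_T)}{d(x,y)},\qquad m_p:=\max_{\{x,y\}\in S}\frac{\mathbb E(T^p)}{d(x,y)},\qquad J:=\max_{x\sim y}d(x,y).$$
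When $\beta<1$, we set $K_p:=Jm_p/(1-\beta)$.

The coupling need not be Markovian, and $T$ need not be a stopping time. For single-site dynamics with the Hamming metric, $J=1$.

### 3.2 Statement of Results

**Theorem 4.** *Suppose $\delta(t)\le1/(200\sqrt t)$ for some integer $t\ge1$. Then for every integer $j\ge1$,*
$$\max_x d_{TV}(P^{jt}(x,\cdot),\pi)\le te^{-j}.$$
*In particular $\tau_{\rm mix}\le t\lceil\ln4t\rceil$, and every eigenvalue of $P$ other than $1$ has modulus at most $e^{-1/t}$.*

**Corollary 5.** *Let $P$ be a Markov chain on a countable set whose graph of neighbors is connected and has infinite diameter. Then $\sup_{x\sim y}\delta_t(x,y)>1/(200\sqrt t)$ for every $t\ge1$.*

**Theorem 6.** *Suppose a variable length partial coupling has $\beta<1$ and $K_p\le K$, where $K\ge2$.*

*(a) If $1/2<p\le1$, then $\tau_{\rm mix}\le t\lceil\ln4t\rceil$ with $t=\lceil(200K)^{2/(2p-1)}\rceil$. For $p=1$ this is $O(K^2\log K)$.*

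*(b) If $p=1/2$, then $\tau_{\rm mix}\le e^{CK}$, where $C$ is an absolute constant.*

These bounds are optimal as functions of $K$, up to the constant factor in (a) and the value of $C$ in (b).

**Theorem 7.** *Fix $0<p\le1$. There is $c_p>0$ such that, for every sufficiently large $K$, there are lazy reversible chains with Markovian couplings having $J=1$, $\beta=0$ and $K_p\le K$, for which*

*(a) $\tau_{\rm mix}\ge c_pK^{2/(2p-1)}\ln K$, if $p>1/2$;*

*(b) $\tau_{\rm mix}\ge c_pe^K$, if $p=1/2$;*

*(c) $\tau_{\rm mix}$ is arbitrarily large, if $p<1/2$.*

*Moreover, in Theorem 4 the constant $200$ cannot be replaced by $1$, and the order $t\log t$ cannot be reduced.*

**Remark 8.**

**A.** Theorem 4 holds under the weaker hypothesis that $\delta(t)\le\varepsilon$ and $\sum_zP(y,z)\delta_t(y,z)^2\le\varepsilon^2/t$ for all $y$. The proof is the same, using the first inequality of Lemma 2.

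**B.** The parameter $J$ cannot be dropped. On $\{0,1\}^n$, let each step resample each coordinate independently with probability $1/2$. In the Hamming metric this chain has a coupling with $T=1$ and $\beta=1/2$, yet its mixing time has order $\log n$.

## 4 Proof of Theorem 4

In Section 4.1 we construct a seminorm that measures how much a function fluctuates along $t$ steps of the chain. In Section 4.2 we show that $P^t$ contracts it.

### 4.1 Construction of the seminorm

**Definition 9.** Fix $t\ge1$. For $g:\Omega\to\mathbb R$, let
$$\operatorname{sd}g:=\max_x\max_{0\le n\le t}\sqrt{\mathrm{Var}_x\,g(X_n)},\qquad \|g\|:=\sup_{s\ge0}\max\{\operatorname{Lip}P^sg,\ \operatorname{sd}P^sg\}.$$
We call $t$ a *smoothing time* if every $f$ satisfies
$$\operatorname{Lip}P^tf\le\varepsilon\operatorname{osc}f\qquad\text{and}\qquad\operatorname{sd}P^tf\le\varepsilon\operatorname{osc}f.$$

Each of $\operatorname{Lip}$, $\operatorname{sd}$ and $\|\cdot\|$ is a seminorm that vanishes on constants, and $\|Pg\|\le\|g\|\le\operatorname{osc}g$. By (2) and Lemma 2, the hypothesis of Theorem 4 makes $t$ a smoothing time. It therefore suffices to prove the following lemma, which we will use again in Section 5.

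**Lemma 10.** *If $t$ is a smoothing time, then $\|P^tg\|\le e^{-1}\|g\|$ for every $g$, and the conclusions of Theorem 4 hold.*

We first show that the seminorm controls tails. This is the martingale John–Nirenberg inequality (see Garsia [7]), which we prove in the form we need.

**Lemma 11.** *Let $\|g\|\le1$ and $n\le2t$. Start the chain at $x$, and put $Z=g(X_n)-P^ng(x)$. Then $\Pr(|Z|\ge6k)\le8^{-k}$ for every integer $k\ge1$. Consequently*
$$\mathbb E(|Z|-24)_+\le0.002,\qquad\mathbb E\big((|Z|-24)_+^2\big)\le0.013.$$

*Proof.* Let $M_i=P^{n-i}g(X_i)$, so that $Z=M_n-M_0$. By (3), the increments of $M$ are at most $2$ in absolute value. Any $r\le2t$ can be written as $r_1+r_2$ with $r_1,r_2\le t$. Hence for every state $z$,
$$\mathrm{Var}_z\,g(X_r)=\mathrm{Var}_z\big(P^{r_2}g(X_{r_1})\big)+\mathbb E_z\big(\mathrm{Var}_{X_{r_1}}g(X_{r_2})\big)\le2.$$
By the Markov property, $\mathbb E((M_n-M_i)^2\mid\mathcal F_i)\le2$ for all $i\le n$.

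Put $\sigma_0=0$. Let $\sigma_{k+1}$ be the first $i\in(\sigma_k,n]$ with $|M_i-M_{\sigma_k}|\ge4$, or $\infty$ if there is none. Given the past at a finite time $\sigma_k$, Kolmogorov's maximal inequality shows that $\sigma_{k+1}$ is finite with probability at most $2/16$. Thus $\Pr(\sigma_k<\infty)\le8^{-k}$.

Each completed stage moves $M$ by less than $6$, and the final, uncompleted stage moves it by less than $4$. So $\sigma_k=\infty$ implies $|Z|<6k$, which proves the tail bound. The two expectations are at most
$$6\sum_{i\ge0}8^{-4-i}<0.002\qquad\text{and}\qquad36\sum_{i\ge0}(2i+1)8^{-4-i}<0.013.\qquad\square$$

### 4.2 Analysis of the seminorm

*Proof of Lemma 10.* Suppose $\|g\|\le1$. We show that $\operatorname{sd}P^tg$ and $\operatorname{Lip}P^tg$ are at most $1/e$. Applying this to every $P^sg$, and scaling, gives the contraction.

Given a number $c$, write $g-c=g_1+g_2$, where $g_1$ is $g-c$ clipped at $25$. Since $\operatorname{osc}g_1\le50$ and $t$ is a smoothing time,
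$$\operatorname{sd}P^tg_1\le1/4,\qquad\operatorname{Lip}P^tg_1\le1/4.\tag{5}$$
If $n\le2t$ and $|c-P^ng(z)|\le1$, then $|g_2|\le(|g-P^ng(z)|-24)_+$. Lemma 11 then gives
$$\mathbb E_z|g_2(X_n)|\le0.002,\qquad\mathbb E_z\big(g_2(X_n)^2\big)\le0.013.\tag{6}$$

**Upper bound on $\operatorname{sd}P^tg$.** Fix $x$ and $n\le t$, and choose $c=P^{t+n}g(x)$. By Jensen's inequality and (6),
$$\mathbb E_x\big((P^tg_2(X_n))^2\big)\le\mathbb E_x\big(g_2(X_{t+n})^2\big)\le0.013.$$
With (5), the standard deviation of $P^tg(X_n)$ is at most $1/4+\sqrt{0.013}<1/e$.

**Upper bound on $\operatorname{Lip}P^tg$.** Fix $x\sim y$, and choose $c=P^tg(x)$. Then $|c-P^tg(y)|\le\|g\|\le1$, so (6) applies with $n=t$ at both $x$ and $y$. With (5), we get $|P^tg(x)-P^tg(y)|\le1/4+0.004<1/e$.

**Mixing.** Let $f:\Omega\to[0,1]$. Every $P^sf$ also takes values in $[0,1]$, so $\|P^tf\|\le\varepsilon$. The contraction now gives $\|P^{it}f\|\le\varepsilon e^{1-i}$ for $i\ge1$. Maximizing over $f$,
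$$\delta(s)\le\varepsilon e^{1-i}\qquad\text{for all }s\ge it.\tag{7}$$
Since $P^{s+1}(x,\cdot)=\sum_yP(x,y)P^s(y,\cdot)$, the distributions $P^s(x,\cdot)$ and $P^{s+1}(x,\cdot)$ are within distance $\delta(s)$. Therefore, for all $s\ge jt$,
$$d_{TV}(P^{jt}(x,\cdot),P^s(x,\cdot))\le t\varepsilon\sum_{i\ge j}e^{1-i}\le te^{-j}.\tag{8}$$
Letting $s\to\infty$ proves the bound on the distance to $\pi$. Taking $j=\lceil\ln4t\rceil$ bounds $\tau_{\rm mix}$.

Finally, an eigenfunction with eigenvalue $\lambda\ne1$ has mean zero under $\pi$. Hence $|\lambda|^{jt}\le2te^{-j}$ for all $j$, and so $|\lambda|\le e^{-1/t}$. $\square$

### 4.3 Proof of Corollary 5

Suppose the inequality fails at time $t$. The derivation of (7) and (8) used neither finiteness nor ergodicity. It remains valid for bounded functions, with suprema in place of maxima.

Let $x,y$ be any two states. By connectivity and (7), $\delta_s(x,y)\to0$ as $s\to\infty$. Then (8), with $j=\lceil\ln4t\rceil$, gives $\delta_{jt}(x,y)\le1/2$. So some state is reachable from both $x$ and $y$ in $jt$ steps. The diameter is thus at most $2jt$, a contradiction. $\square$

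## 5 Proof of Theorem 6

For $0<p\le1$, let $w_s:=(s+1)^p-s^p$. This sequence is non-increasing. Define
$$\rho(x,y):=\sum_{s\ge0}w_s\,\delta_s(x,y).$$
The sum is finite because the chain is finite and ergodic, and $\rho$ obeys the triangle inequality. For $p=1$, such sums are used to bound solutions of the Poisson equation in Stein's method (e.g., [4]).

**Lemma 12.** *If $\beta<1$, then $\rho(x,y)\le K_p$ for all $x\sim y$.*

*Proof.* Let $\{x,y\}\in S$. Subtract the two instances of (4) and maximize over $f:\Omega\to[0,1]$. This gives
$$\delta_s(x,y)\le\Pr(T>s)+\mathbb E\big(\delta_{s-T}(X_T,Y_T)\mathbf 1_{T\le s}\big).\tag{9}$$
Multiply by $w_s$ and sum over $s$. Since $\sum_{s<T}w_s=T^p$, and $w_s\le w_{s-T}$ for $s\ge T$,
$$\rho(x,y)\le\mathbb E(T^p)+\mathbb E\,\rho(X_T,Y_T).$$

Let $\Lambda$ be the maximum of $\rho/d$ over pairs of distinct states. Along a shortest path, $d$ is additive and $\rho$ is subadditive, so the maximum is attained at a pair in $S$. For that pair, the last display gives $\Lambda\le m_p+\beta\Lambda$. Hence $\Lambda\le m_p/(1-\beta)$. Neighbors are at distance at most $J$, so the lemma follows. $\square$

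The case $p=1/2$ requires one more lemma, proved in Section 5.1.

**Lemma 13.** *There is an absolute constant $C'$ with the following property. If $H\ge2$ and*
$$\sum_{j\ge0}2^{j/2}\delta_{2^j}(x,y)\le H\qquad\text{for all }x\sim y,\tag{10}$$
*then $\tau_{\rm mix}\le e^{C'H}$.*

*Proof of Theorem 6.* Let $x\sim y$. Monotonicity of $\delta_s(x,y)$ and Lemma 12 give
$$t^p\delta_t(x,y)\le\sum_{s<t}w_s\delta_s(x,y)\le K.$$
For the value of $t$ in (a), we have $Kt^{-p}\le1/(200\sqrt t)$, so Theorem 4 applies.

Now let $p=1/2$. For $j\ge1$, the terms of $\rho(x,y)$ with $2^{j-1}\le s<2^j$ total at least $(1-2^{-1/2})2^{j/2}\delta_{2^j}(x,y)$. The term with $s=0$ is at least $\delta_1(x,y)$. Since $1-2^{-1/2}>1/4$, condition (10) holds with $H=4K$. Lemma 13 gives (b). $\square$

### 5.1 Proof of Lemma 13

Let $N=\lceil C_0H\rceil$ and $t=2^N$, where $C_0$ is a sufficiently large absolute constant. By Lemma 10, it is enough to show that $t$ is a smoothing time. We assume it is not.

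This assumption supplies a martingale with substantial variance. We will find a scale at which the variance is evenly spread and most steps join states that couple quickly. At that scale, the clipping argument of Section 4.2 will give a contradiction.

**The martingale.** From (10) and monotonicity, $\delta(t)\le H/\sqrt t$, and $\delta(s)\le2H/\sqrt s$ for all $s\ge1$. In particular $\delta(t)\le\varepsilon$ when $C_0$ is large. So it is the second condition of Definition 9 that fails: there are $f:\Omega\to[0,1]$, a state $x$, and $n\le t$ with $\mathrm{Var}_x(P^tf(X_n))>\varepsilon^2$. Lemma 2 forces $n\ge\varepsilon^2t/H^2$.

Start the chain at $x$, and let
$$M_i:=P^{t+n-i}f(X_i)\quad(0\le i\le t),\qquad D_i:=M_i-M_{i-1},\qquad v:=\frac1t\sum_{i=1}^t\mathbb E(D_i^2).$$
Then $v\ge\mathrm{Var}(M_n)/t>\varepsilon^2/t$. By (3),
$$|D_i|\le2\delta(n)\le\ell:=\frac{4H^2}{\varepsilon\sqrt t}.$$
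Thus $\ell^2/v\le A:=16H^4/\varepsilon^4$. Put $k:=\lceil2\log_2(A/\varepsilon)\rceil$, so that
$$\ell^22^{-k/2}\le\varepsilon v.\tag{11}$$

**Blocks.** For $0\le j\le N$, partition $\{1,\dots,t\}$ into *level $j$ blocks* $B=\{a+1,\dots,a+2^j\}$, where $a$ is a multiple of $2^j$. For such a block, set
$$Q_B:=2^{-j}\sum_{i\in B}D_i^2,\qquad h_B:=\mathbb E(Q_B\mid\mathcal F_a).$$
Let $I$ be uniform on $\{1,\dots,t\}$ and independent of the chain. Let $B_j$ be the level $j$ block containing $I$, and write $h_j=h_{B_j}$.

Let $\mathcal G_j$ be generated by $B_j$ and the trajectory up to the time $a$ preceding that block. Then
$$\mathcal G_N\subseteq\dots\subseteq\mathcal G_0,\qquad h_j=\mathbb E(D_I^2\mid\mathcal G_j).$$
So $h_N,\dots,h_0$ is a martingale with values in $[0,\ell^2]$ and $h_N=v$. The entropies $\Phi_j:=\mathbb E\big((h_j/v)\ln(h_j/v)\big)$ therefore satisfy
$$0=\Phi_N\le\dots\le\Phi_0\le\ln A.$$
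For $j'\le j$, the relative entropy of the density $h_{j'}/v$ with respect to the density $h_j/v$ equals $\Phi_{j'}-\Phi_j$. By Pinsker's inequality,
$$\mathbb E|h_{j'}-h_j|\le v\sqrt{2(\Phi_{j'}-\Phi_j)}.\tag{12}$$

**Choice of scale.** The pigeonhole argument on entropies used here is a standard device (see, e.g., [13]). For $j\ge1$ and $P(y,z)>0$, let
$$\alpha_j(y,z):=2^{(j-1)/2}\Big(\delta_{2^{j-1}}(y,z)+\sum_{z'}P(y,z')\,\delta_{2^{j-1}}(y,z')\Big).$$
Call step $i$ *$j$-slow* if $\alpha_j(X_{i-1},X_i)>\varepsilon$. By (10), $\sum_j\alpha_j(y,z)\le2H$, so each step is $j$-slow for at most $2H/\varepsilon$ values of $j$. Writing
$$b_j:=\frac1v\,\mathbb E\big(D_I^2\,\mathbf 1\{I\text{ is }j\text{-slow}\}\big),$$
we obtain
$$\sum_{j=k}^N\big(b_j+\Phi_{j-k}-\Phi_j\big)\le\frac{2H}{\varepsilon}+k\ln A.$$
Both $k$ and $\ln A$ are $O(\log H)$, so the right side is $O(H)$. For $C_0$ large enough, we can therefore fix $j\in[k,N]$ with
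$$b_j+\Phi_{j-k}-\Phi_j\le\varepsilon^2/2.$$
Put $r=2^j$. By (12) and the monotonicity of the entropies,
$$\mathbb E|h_{j-1}-h_j|\le\varepsilon v,\qquad\mathbb E|h_{j-k}-h_j|\le\varepsilon v.\tag{13}$$

A level $j$ block $B$ consists of $2^k$ blocks $B'$ of level $j-k$, and $Q_B$ is the average of the $Q_{B'}$. The variables $Q_{B'}-h_{B'}$ are martingale differences bounded by $\ell^2$. Their average therefore has $L^2$ norm at most $\ell^22^{-k/2}$. Combining this with (11) and (13),
$$\mathbb E|Q_{B_j}-h_j|\le2\varepsilon v.\tag{14}$$

Call step $i$ *good* if it lies in the first half of its level $j$ block and is not $j$-slow. We bound $V:=\mathbb E(D_I^2\,\mathbf 1\{I\text{ is good}\})$ from both sides.

**Lower bound on $V$.** Let $F$ be the event that $I$ lies in the first half of $B_j$. It belongs to $\mathcal G_{j-1}$ and has conditional probability $1/2$ given $\mathcal G_j$. By (13),
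$$\mathbb E(D_I^2\mathbf 1_F)=\mathbb E(h_{j-1}\mathbf 1_F)\ge v/2-\varepsilon v.$$
Since $b_j\le\varepsilon$,
$$V\ge(1/2-2\varepsilon)v.\tag{15}$$

**Upper bound on $V$.** Fix a block $B=\{a+1,\dots,a+r\}$. Through (17), all expectations are conditional on $\mathcal F_a$. Let
$$q:=rh_B+\ell^2,\qquad R:=\sqrt{q/\varepsilon},\qquad Z:=M_{a+r}-M_a.$$
Write $Z=Z'+Z''$, where $Z'$ is $Z$ clipped at $R$. For $i\in B$, let $D_i'$ and $D_i''$ be the increments of the martingales $\mathbb E(Z'\mid\mathcal F_i)$ and $\mathbb E(Z''\mid\mathcal F_i)$. Thus $D_i=D_i'+D_i''$.

Given $\mathcal F_a$, we have $Z'=\varphi(X_{a+r})$ for a function $\varphi$ with $\operatorname{osc}\varphi\le2R$. So $D_i'=u(X_i)-Pu(X_{i-1})$, where $u=P^{a+r-i}\varphi$. If $i$ is good, then $a+r-i\ge r/2$, and (2) yields
$$|D_i'|\le|u(X_i)-u(X_{i-1})|+|u(X_{i-1})-Pu(X_{i-1})|\le\frac{2R\,\alpha_j(X_{i-1},X_i)}{\sqrt{r/2}}\le\frac{2R\varepsilon}{\sqrt{r/2}}.$$
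At most $r/2$ steps of $B$ are good, so
$$\sum_{i\in B\text{ good}}(D_i')^2\le4R^2\varepsilon^2=4\varepsilon q.\tag{16}$$

Next we bound $Z''$. Let $\sigma$ be the first $i\in B$ with $D_{a+1}^2+\dots+D_i^2>rh_B$, or $a+r$ if there is none. Put $U_i:=M_{\min\{i,\sigma\}}-M_a$ and $U:=U_{a+r}$. The squared increments of $(U_i)$ sum to at most $q$, and
$$U^2=\sum_{a<i\le\sigma}D_i^2+2\sum_{a<i\le\sigma}U_{i-1}D_i.$$
Orthogonality of martingale increments and Doob's $L^2$ inequality give
$$\mathbb E(U^4)\le2q^2+8\,\mathbb E\sum_{a<i\le\sigma}U_{i-1}^2D_i^2\le2q^2+8q\,\mathbb E\max_iU_i^2\le34q^2.$$
By the definition of $\sigma$,
$$\mathbb E\big((Z-U)^2\big)=\mathbb E\sum_{\sigma<i\le a+r}D_i^2\le r\,\mathbb E|Q_B-h_B|.$$
Finally,
$$|Z''|\le(|U|-R)_++|Z-U|\le\frac{U^2}{4R}+|Z-U|.$$
Hence
$$\sum_{i\in B}\mathbb E\big((D_i'')^2\big)\le\mathbb E\big((Z'')^2\big)\le\frac{17}{4}\varepsilon q+2r\,\mathbb E|Q_B-h_B|.$$
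Combining this with (16) and $D_i^2\le2(D_i')^2+2(D_i'')^2$,
$$\mathbb E\sum_{i\in B\text{ good}}D_i^2\le17\varepsilon q+4r\,\mathbb E|Q_B-h_B|.\tag{17}$$

Now remove the conditioning, divide by $r$, and average over the level $j$ blocks. Since $r\ge2^k$, (11) gives $\ell^2/r\le v$. Using (14), we find
$$V\le17\varepsilon(v+\ell^2/r)+8\varepsilon v\le42\varepsilon v.$$
As $\varepsilon=1/200$, this contradicts (15). So $t$ is a smoothing time, and $\tau_{\rm mix}\le t\lceil\ln4t\rceil\le e^{C'H}$. $\square$

## 6 Proof of Theorem 7

We use two classical chains, each of which stays put with probability $1/2$ and otherwise moves by $\pm1$. Let $S$ be the set of neighboring pairs, with unit weights, so that $J=1$.

Both chains get the same standard coupling. At each step a fair coin selects one copy, which makes a non-lazy move while the other stays put. Let $T$ be the first time the copies meet. The Markov property gives (4), and $\beta=0$. By (9), $\delta_t(x,y)\le\Pr(T>t)$.

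We need two estimates. First, $w_s\le s^{p-1}$ for $s\ge1$, so
$$\mathbb E(T^p)\le1+\sum_{s\ge1}s^{p-1}\Pr(T>s).\tag{18}$$
Second, simple random walk on $\mathbb Z$ started at $i\ge1$ avoids $0$ for $s$ steps with probability at most $i/\sqrt s$. Indeed, by the reflection principle this is the probability that its displacement lies in $(-i,i]$. That interval contains $i$ values of the right parity, each of probability at most $1/\sqrt s$.

**The cycle.** Lazy simple random walk on the $n$-cycle has $\tau_{\rm mix}\ge cn^2$ for an absolute constant $c>0$ [10, Section 5.3]. The gap between the copies is a simple random walk from $1$, stopped at $0$ or $n$. Hence $\Pr(T>s)\le1/\sqrt s$ and $\mathbb E(T)=n-1$. In particular $\delta(s)\le1/\sqrt s$ for all $s$ and $n$, so Theorem 4 fails with $1$ in place of $200$.

Splitting (18) at $s=n^2$ gives
$$\mathbb E(T^p)\le1+\sum_{s=1}^{n^2}s^{p-3/2}+n^{2p-1}.$$
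For $p<1/2$ this is bounded uniformly in $n$, proving (c). For $p=1/2$ it is at most $3+2\ln n$, and the choice $n=\lfloor e^{(K-3)/2}\rfloor$ proves (b).

**The Ehrenfest urn.** Let $\Omega=\{0,\dots,n\}$. A non-lazy move from $x$ goes to $x-1$ with probability $x/n$, and to $x+1$ otherwise. This chain is the Hamming weight of lazy random walk on the hypercube, and $\tau_{\rm mix}\ge cn\ln n$ for large $n$ [10, Sections 7.3 and 18.2].

Let $G_s$ be the gap between the copies, with $G_s=0$ for $s\ge T$. From a positive value $G$, the gap decreases by one with probability $1/2+G/(2n)$, and otherwise increases by one. So $\mathbb E(G_s)=(1-1/n)^s$, and the gap is dominated by simple random walk until it reaches $0$. Conditioning on $G_s$,
$$\Pr(T>2s)\le\frac{\mathbb E(G_s)}{\sqrt s}\le\frac{e^{-s/n}}{\sqrt s}.\tag{19}$$
Taking $s=6n$ shows that the hypothesis of Theorem 4 holds at $t=12n$. The order $t\log t$ in that theorem is therefore attained.

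Finally, let $p>1/2$. By (18) and (19),
$$\mathbb E(T^p)\le1+\sqrt3\sum_{s\ge1}s^{p-3/2}e^{-s/(3n)}\le C_p\,n^{p-1/2},$$
where $C_p$ depends only on $p$. The choice $n=\lfloor(K/C_p)^{2/(2p-1)}\rfloor$ proves (a). $\square$

## References

[1] A. D. Barbour, G. Brightwell, and M. Luczak. Long-term concentration of measure and cut-off. *Stochastic Processes and their Applications*, 152:378–423, 2022.

[2] M. Bordewich and M. Dyer. Path coupling without contraction. *J. Discrete Algorithms*, 5(2):280–292, 2007.

[3] M. Bordewich, M. Dyer, and M. Karpinski. Metric construction, stopping times and path coupling. arXiv:math/0511202, 2005.

[4] G. Bresler and D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. arXiv:1712.05743, 2017.

[5] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *38th Annual Symposium on Foundations of Computer Science (FOCS)*, 223–231, 1997.

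[6] M. Dyer, L. Goldberg, C. Greenhill, M. Jerrum, and M. Mitzenmacher. An extension of path coupling and its application to the Glauber dynamics for graph colorings. *SIAM J. Comput.*, 30(6):1962–1975, 2001.

[7] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. W. A. Benjamin, 1973.

[8] A. Gournay. Entropy, isoperimetry and the total variation profile of random walks. arXiv:2610.16834, 2026.

[9] T. P. Hayes and E. Vigoda. Variable length path coupling. *Random Structures and Algorithms*, 31(3):251–272, 2007. Numbering follows the version of July 17, 2006.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition, with contributions by E. L. Wilmer. American Mathematical Society, 2017.

[11] F. Münch and J. Salez. Mixing time and expansion of non-negatively curved Markov chains. arXiv:2206.08294, 2022.

[12] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 256(3):810–864, 2009.

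[13] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4:e8, 2016.
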